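\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\newcommand\K{{\mathbf K}}\newcommand\I{{\mathbf I}}\newcommand\J{{\mathbf J}}
\newcommand\m{{\mathbf m}}\newcommand\q{{\mathbf q}}\newcommand\dd{{\mathbf d}}
\newcommand\PP{{\mathbf P}}\newcommand\ch{{\mathcal H}}
\newcommand\N{\mathbb{N}}\newcommand\BT{\{0,1\}}
\newcommand\FS{\BT^*}\newcommand\IS{\BT^\infty}
\newcommand\lea{<^+}
\newcommand\lem{\stackrel{\ast}{<}}
\newcommand\gem{\stackrel{\ast}{>}}
\newcommand\eqm{\stackrel{\ast}{=}}

\begin{document}
\title{On the Sequences Permitted by the Independence Postulate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Independence Postulate (IP), stated with Levin's 1974 mutual information, is
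equivalent to relativized randomness for a single measure, up to a constant that
depends on the sequence. An algorithm given $n$ and $\K(n)$ samples $n$ bits of
this measure to within a constant factor. Yet IP permits sequences of
independent coin tosses that are not computable from, or even $K$-trivial
relative to, any 2-random sequence. For a positive computable probability and
observations with infinitely many values, IP implies that some computable test
finds, for infinitely many $n$, an anomaly of size $n-O(\log n)$ among the first
$2^n$ values. Independence from the halting sequence alone does not imply this.
\end{abstract}

\section{Introduction}
A sequence of observations obeys the Independence Postulate if it shares little
information with every mathematically defined sequence. Epstein proved that
algorithmic sampling methods produce anomalies \cite{Eps21}. He then used the
postulate to reach the same conclusion for sources too complex to be regarded as
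algorithms \cite{Eps23}. This leaves open which sources the postulate admits,
whether they differ in substance from algorithms, and whether their anomalies
can be detected. This article treats these questions for the definition of
information used in \cite{Eps23}.

Theorem \ref{thr:formula} characterizes the sequences $\beta$ that have finite
information with the halting sequence $\ch$. Writing $\beta_n$ for the $n$-bit
prefix of $\beta$,
\[
\I(\ch:\beta)<\infty\quad\Longleftrightarrow\quad
\sum_n 2^{\K(\beta_n)-\K(\beta_n|\ch)-\K(n)}<\infty .
\]
Theorem \ref{thr:measure} gives one measure $\PP$ such that, for every $\alpha$
computing the jump $\ch'$, the information $\I(\alpha:\beta)$ is finite exactly
when $\beta$ is $\PP$-random relative to $\alpha$. Up to a constant factor,
$\PP$ can be sampled at each length $n$ by an algorithm that is told $n$ and
$\K(n)$. Conversely, almost every output of any source with this property obeys
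the postulate. In this sense the postulate is the probabilistic Church--Turing
thesis asserted one length at a time.

The samples for different lengths need not fit together. Theorem
\ref{thr:coins} exhibits independent coins that can be sampled almost exactly at
each length, although their typical outcomes are not even $K$-trivial relative
to a 2-random sequence. Theorem \ref{thr:anomaly} returns to anomalies. Finite
information with $\ch'$ makes large anomalies visible to a computable test
infinitely often. Finite information with $\ch$, the hypothesis of \cite{Eps23},
does not.

\section{Related Work}
The postulate is due to Levin \cite{Lev84,Lev13}. The information used here comes
from \cite{Lev74}, and its conservation laws are proved in \cite{Ver19}. Several
classes are known to consist of sequences having infinite information with
$\ch$, including completions of arithmetic \cite{Lev13} and all deep $\Pi^0_1$
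classes \cite{BP16}.

The closest earlier result is Proposition 9 of \cite{Lev12}. It concerns a
different and larger notion of information, for which the forbidden sets are
exactly those that probabilistic algorithms reach with probability zero. Levin
notes there that the 1974 notion is the smallest one satisfying the conservation
laws, so it gives the weakest form of the postulate. His proposition fails for
it, because noncomputable $K$-trivial sequences have finite information with
every sequence \cite{HW12,Ver19}. Corollary \ref{cor} gives the statement that
holds instead. Theorem \ref{thr:coins} shows that $K$-triviality, even relative
to a 2-random sequence, does not account for the difference.

Nies, with Hirschfeldt, proved that $K$-trivial sequences are low for $K$
\cite{Nie05}. This is a special case of Lemmas \ref{lmm:boxes} and
\ref{lmm:use}. The nested accounting in Lemma \ref{lmm:boxes} is inspired by the
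decanter and golden run methods \cite{DHNS03,Nie05}, and the weighting of lengths
by increments of $\Omega$ follows the use of Solovay functions in \cite{BDNM15}.
Lemma \ref{lmm:use} adapts arguments of \cite{KS01,Mil09}. The construction of
$\PP$ is the usual flow proof of Frostman's lemma; see \cite{Rei08} for an
effective version of that lemma. A different notion of $K$-triviality for
measures, which admits only discrete measures, is studied in \cite{NS19}.

\section{Conventions}
Prefix complexity given a string or an oracle $\alpha$ is $\K(x|\alpha)$, and
$\m(x|\alpha)=2^{-\K(x|\alpha)}$. For strings, $\I(x:y)=\K(x)+\K(y)-\K(x,y)$.
The relations $\lem$, $\gem$, $\eqm$ hold up to a constant factor, and $\lea$ up
to an additive constant. We often use the coding theorem: if $u\geq0$ is lower
semicomputable relative to $\alpha$ and has a bounded sum, then
$u(x)\lem\m(x|\alpha)$. The constant depends only on the program and the bound.

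The set of infinite extensions of a string $x$ is $[x]$, and
$[S]=\bigcup_{x\in S}[x]$. For a measure, $\mu(x)=\mu([x])$. The uniform measure
is $\lambda$, and $\langle\alpha,\gamma\rangle$ is the join of two sequences.
Randomness means Martin-L\"of randomness; see \cite{Nie09} for background. A point
is random relative to $\alpha$ exactly when every nonnegative integrable function
that is lower semicomputable relative to $\alpha$ is finite on it. If $\alpha$
computes a measure $\mu$ that is positive on all strings, then the deficiency
\[
\dd(\beta|\mu,\alpha)=\log\sum_n\m(\beta_n|\alpha)/\mu(\beta_n)
\]
is finite exactly when $\beta$ is $\mu$-random relative to $\alpha$ \cite{Gac80}.
A sequence is \emph{2-random} if it is $\lambda$-random relative to $\ch$. A
sequence $\beta$ is \emph{$K$-trivial} if $\K(\beta_n)\lea\K(n)$.

Chaitin's number $\Omega$ is random and is computable from $\ch$. It is the limit
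of a computable sequence of rationals $0=\Omega_0<\Omega_1<\cdots$. Let
$w(n)=\Omega_{n+1}-\Omega_n$, so that $w(n)\lem\m(n)$.

\begin{dff}[Information \cite{Lev74}]
For $\alpha,\beta\in\IS$,
\[
\I(\alpha:\beta)=\log\sum_{x,y\in\FS}2^{\I(x:y)}\,\m(x|\alpha)\,\m(y|\beta).
\]
\end{dff}

\begin{dff}[Finite sampling]
Let $\q(x)=\m(x)/\m(|x|)$. A probability measure $\mu$ on $\IS$ is \emph{finitely
samplable} if $\mu(x)\lem\q(x)$. The deficiency of $\beta$ with respect to $\q$ is
\[
\J(\beta|\alpha)=\log\sum_n\m(\beta_n|\alpha)/\q(\beta_n).
\]
\end{dff}

For $|x|=n$, symmetry of information gives $\q(x)\eqm\m(x|n,\K(n))$. So $\mu$ is
finitely samplable exactly when some randomized algorithm, given $n$ and
$\K(n)$, outputs each $x\in\BT^n$ with probability at least a constant times
$\mu(x)$. Note that $\sum_{|x|=n}\q(x)\lem1$ and $\q(x)\gem\m(x|n)\gem2^{-n}$.

\medskip
\noindent\textbf{IP}: \textit{A sequence $\beta$ obeys the postulate if, for some
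$k$, every $\alpha$ with an $n$-bit mathematical definition satisfies
$\I(\alpha:\beta)<n+k$.}
\medskip

The postulate says that physical sequences obey it, with $k$ about the length of
their address. About definitions we assume only that they form a prefix-free
code, that $\ch'$ has one, and that joining a sequence with $\ch'$ lengthens its
definition by $O(1)$ bits.

\section{Results}
The first lemma is the main step. Its hypothesis concerns only the complexities
of the prefixes of $\beta$, while its conclusion limits the power of $\beta$ as
an oracle.

\begin{lmm}\label{lmm:boxes}
If $\J(\beta|\ch)<\infty$, then $\Omega$ is random relative to $\beta$.
\end{lmm}
\begin{proof}
Take a universal oracle test. It consists of uniformly effectively open sets
$U_k\subseteq\IS\times[0,1]$. Every section $\{a:(\gamma,a)\in U_k\}$ has measure
at most $2^{-k}$, and $(\gamma,a)\in\bigcap_kU_k$ whenever $a$ is not random
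relative to $\gamma$.

\emph{Boxes.} We enumerate a tree of boxes $R=[x_R]\times E_R$. Here
$E_R=[a_R,b_R)$ has rational endpoints and $a_R\geq\Omega_{|x_R|}$. The root is
$\IS\times[0,1)$. Given $R$, take the least $k$ with $2^{-k}\leq|E_R|/2$, and
enumerate $R\cap U_k$ as a disjoint union of sets $[x]\times[a,b)$ with rational
$a,b$. From each such set remove the part to the left of $\Omega_{|x|}$. Call the
remainder, if nonempty, a \emph{strip}. Divide the $i$th strip of the whole
construction into consecutive boxes of equal width at most $2^{-i}$. The boxes
obtained from $R$ in this way are its children. Every box $R$ other than the root
is either the first of its strip or has a left neighbor $R^-$, with the same
string and the same width.

No point $(\gamma,\Omega)$ is removed when a strip is formed. So if $\Omega$ is
not random relative to $\beta$, then $(\beta,\Omega)$ lies in infinitely many
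boxes. We show that it lies in finitely many.

Let $R^\circ$ be $R$ minus the union of its children. These sets are pairwise
disjoint, and by the choice of $k$,
\begin{equation}\label{eq:half}
\{a:(\gamma,a)\in R^\circ\}\text{ has measure at least }|E_R|/2
\text{ for every }\gamma\in[x_R].
\end{equation}
For $0\leq a<\Omega$, let $\ell(a)$ be the $n$ with $\Omega_n\leq a<\Omega_{n+1}$.
If such an $a$ is in $E_R$, then $\ell(a)\geq|x_R|$. Hence membership of
$(\gamma,a)$ in any box, and so in any $R^\circ$, depends only on $a$ and
$\gamma_{\ell(a)}$.

\emph{Flows.} Give each string $y$ the capacity $c(y)=\m(y)/w(|y|)$, so that
$\q(y)\lem c(y)$. Call $R$ \emph{past} if $b_R<\Omega$. A \emph{cut} of a past
box is a prefix-free set $S$ with $[S]=[x_R]$ whose strings have lengths in
$[\ell(a_R),\ell(b_R)]$. Let $f(R)$ be the least total capacity of a cut. By the
max-flow min-cut theorem on a finite tree, there is a measure $\nu$ on $[x_R]$ of
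mass $f(R)$ such that $\nu(y)\leq c(y)$ for all $y$ of these lengths. Integrating
\eqref{eq:half} with respect to $\nu$ gives
\[
\frac{f(R)\,|E_R|}{2}
\leq\int_{E_R}\nu\{\gamma:(\gamma,a)\in R^\circ\}\,da
\leq\int_0^\Omega\sum_{\substack{|y|=\ell(a)\\ {[y]}\times\{a\}\subseteq R^\circ}}c(y)\,da .
\]
A pair $(y,a)$ is counted for at most one $R$. Therefore
\begin{equation}\label{eq:area}
\sum_{R\text{ past}}f(R)\,|E_R|\leq2\sum_n w(n)\sum_{|y|=n}c(y)=2\sum_y\m(y)\leq2 .
\end{equation}

\emph{A test for $\Omega$.} Let $\chi_R$ be the indicator of the interior of
$E_R$, and put
\[
t=\sum_{R\text{ first in its strip}}\chi_R+\sum_{R:\;R^-\text{ is past}}f(R^-)\,\chi_R .
\]
The past boxes can be enumerated, and $f$ is a minimum of finitely many lower
semicomputable numbers. So $t$ is lower semicomputable. It is integrable by
\eqref{eq:area} and the choice of widths. Hence $t(\Omega)<\infty$.

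Recall that $\Omega$ is irrational. It follows that only finitely many first
boxes have $\Omega\in E_R$. Let $\mathcal R$ be the set of boxes that have a left
neighbor and satisfy $\Omega\in E_R$. Their left neighbors are past, so
$\sum_{R\in\mathcal R}f(R^-)<\infty$.

Using $\ch$, enumerate $\mathcal R$ and compute a minimal cut $S_R$ of $R^-$ for
each $R\in\mathcal R$. The function
$u(y)=c(y)\cdot\#\{R\in\mathcal R:y\in S_R\}$ is summable and lower
semicomputable relative to $\ch$, so $u(y)\lem\m(y|\ch)$. Thus
\[
\#\{R\in\mathcal R:\beta\in[x_R]\}=\sum_n\frac{u(\beta_n)}{c(\beta_n)}
\lem\sum_n\frac{\m(\beta_n|\ch)}{\q(\beta_n)}<\infty .
\]
So $(\beta,\Omega)$ lies in finitely many boxes.
\end{proof}

The next lemma says that such an oracle can be replaced by a prefix whose length
is chosen in advance.

\begin{lmm}\label{lmm:use}
If $\Omega$ is random relative to $\beta$, then there is a constant $C$ such that,
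for all $y$,
\[
\m(y|\beta)\leq C\sum_n\m(n)\,\m(y|\beta_n).
\]
\end{lmm}
\begin{proof}
Enumerate the programs $p_1,p_2,\dots$ that halt with oracle $\beta$, reading only
$\beta_s$ by stage $s$. Let $p_i$ appear at stage $s_i$ with output $y_i$. Given
$k$, define disjoint intervals $E_i=[a_i,b_i)$ by
\[
b_0=0,\qquad a_i=\max\{\Omega_{s_i},b_{i-1}\},\qquad b_i=a_i+2^{-|p_i|-k}.
\]
Their total length is at most $2^{-k}$, so for some $k$ none of them contains
$\Omega$. Fix this $k$. By induction, $b_i<\Omega$ for all $i$.

Let $Q(y|\beta_n)$ be the fraction of $[\Omega_n,\Omega_{n+1})$ covered by the
intervals $E_i$ with $y_i=y$. Only indices with $s_i\leq n$ contribute. So $Q$ is
computed from $\beta_n$, by a procedure that yields a semimeasure for any string
in place of $\beta_n$. Hence $Q(y|\beta_n)\lem\m(y|\beta_n)$, and
\[
2^{-k}\m(y|\beta)\leq\sum_{i:\,y_i=y}|E_i|=\sum_nw(n)\,Q(y|\beta_n)
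\lem\sum_n\m(n)\,\m(y|\beta_n).\qedhere
\]
\end{proof}

Below, $A=B+O_\beta(1)$ means that $A$ and $B$ are both infinite, or differ by at
most a constant that depends only on $\beta$.

\begin{thr}\label{thr:formula}
For all $\beta$ and all $\alpha$ of the form $\langle\gamma,\ch\rangle$,
\[
\I(\alpha:\beta)=\J(\beta|\alpha)+O_\beta(1).
\]
In particular, $\I(\ch:\beta)$ is finite if and only if $\J(\beta|\ch)$ is finite.
\end{thr}
\begin{proof}
Keep only the terms $x=y=\beta_n$ in the definition of $\I$. Since
$\I(x:x)=\K(x)+O(1)$ and $\m(\beta_n|\beta)\gem\m(n)$, this gives
$\J(\beta|\alpha)\lea\I(\alpha:\beta)$. If $\J(\beta|\ch)=\infty$, both quantities
are therefore infinite for every $\alpha$ of the stated form.

Otherwise Lemmas \ref{lmm:boxes} and \ref{lmm:use} give a constant $C$, depending
only on $\beta$, with
\[
2^{\I(\alpha:\beta)}\leq C\sum_n\frac{u(\beta_n)}{\q(\beta_n)},
\qquad\text{where}\qquad
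u(z)=\m(z)\sum_{x,y}\frac{\m(x,y)}{\m(x)\,\m(y)}\,\m(x|\alpha)\,\m(y|z).
\]
We have $\sum_z\m(z)\m(y|z)\lem\m(y)$ and $\sum_y\m(x,y)\lem\m(x)$. Summing over
$z$, then $y$, then $x$ gives $\sum_zu(z)\lem1$. Since $\ch$ computes $\m$, the
function $u$ is lower semicomputable relative to $\alpha$ by a fixed program. So
$u(z)\lem\m(z|\alpha)$, and $\I(\alpha:\beta)\lea\J(\beta|\alpha)+\log C$.
\end{proof}

If $\beta$ is $K$-trivial, then $\q(\beta_n)\gem1$, so $\J(\beta|\ch)<\infty$. The
two lemmas then give $\m(y|\beta)\lem\sum_n\m(\beta_n)\m(y|\beta_n)\lem\m(y)$,
which is the theorem of \cite{Nie05} mentioned above.

The function $\q$ is not a measure. With one more jump it can be replaced by one.

\begin{thr}\label{thr:measure}
There is a finitely samplable probability measure $\PP$, computable from $\ch'$,
such that for all $\beta$ and all $\alpha$ of the form $\langle\gamma,\ch'\rangle$,
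\[
\I(\alpha:\beta)=\dd(\beta|\PP,\alpha)+O_\beta(1).
\]
\end{thr}
\begin{proof}
Let $F(x)$ be the infimum of $\sum_{y\in S}\q(y)$ over the finite prefix-free sets
$S$ with $[S]=[x]$. It is upper semicomputable relative to $\ch$, and so
computable from $\ch'$. Also
\[
F(x)=\min\{\q(x),\,F(x0)+F(x1)\},\qquad F(x)\gem2^{-|x|}.
\]
Let $\Delta(x)=F(x0)+F(x1)-F(x)\geq0$. By telescoping,
$\sum_{|x|<n}\Delta(x)\leq\sum_{|x|=n}F(x)\lem1$. Hence $\Delta(x)\lem\m(x|\ch')$.

Define $\PP(\emptyset)=1$ and $\PP(xb)=\PP(x)F(xb)/(F(x0)+F(x1))$ for $b\in\BT$.
By induction,
\begin{equation}\label{eq:ratio}
\frac{F(\beta_n)}{\PP(\beta_n)}
=F(\emptyset)\prod_{i<n}\Bigl(1+\frac{\Delta(\beta_i)}{F(\beta_i)}\Bigr).
\end{equation}
So $\PP\lem F\leq\q$. Thus $\PP$ is finitely samplable, and
$\J(\beta|\alpha)\lea\dd(\beta|\PP,\alpha)$.

For each $x$, use $\ch'$ to find a set $S_x$ as above with
$\sum_{y\in S_x}\q(y)<2F(x)$. The function
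\[
u(y)=\q(y)\sum_{x:\,y\in S_x}\frac{\m(x|\alpha)}{F(x)}
\]
has sum at most $2$, so $u(y)\lem\m(y|\alpha)$. For each prefix $x$ of $\beta$,
the set $S_x$ contains a prefix of $\beta$. Therefore
\begin{equation}\label{eq:F}
\sum_n\frac{\m(\beta_n|\alpha)}{F(\beta_n)}\leq\sum_n\frac{u(\beta_n)}{\q(\beta_n)}
\lem2^{\J(\beta|\alpha)} .
\end{equation}
If $\J(\beta|\ch')=\infty$, then $\J(\beta|\alpha)$ and $\dd(\beta|\PP,\alpha)$ are
both infinite. Otherwise \eqref{eq:F}, with $\gamma$ computable, shows that
$\sum_i\Delta(\beta_i)/F(\beta_i)<\infty$. Then the ratio \eqref{eq:ratio} is
bounded along $\beta$, and \eqref{eq:F} gives
$\dd(\beta|\PP,\alpha)\leq\J(\beta|\alpha)+O_\beta(1)$. In both cases
$\dd(\beta|\PP,\alpha)=\J(\beta|\alpha)+O_\beta(1)$. Theorem \ref{thr:formula}
finishes the proof, since $\alpha$ and $\langle\alpha,\ch\rangle$ compute each
other by fixed programs.
\end{proof}

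\begin{cor}\label{cor}\leavevmode
\begin{enumerate}
\item[(a)] A sequence $\beta$ obeys \textbf{IP} if and only if, for some $k$, every
$\gamma$ with an $n$-bit definition satisfies
$\dd(\beta|\PP,\langle\gamma,\ch'\rangle)<n+k$.
\item[(b)] If $\mu$ is finitely samplable, then $\mu$-almost every sequence obeys
\textbf{IP}.
\item[(c)] A set $A\subseteq\IS$ is $\PP$-null if and only if there is an $\alpha$
with $\I(\alpha:\beta)=\infty$ for all $\beta\in A$.
\end{enumerate}
\end{cor}
\begin{proof}
Joining $\gamma$ with another sequence lowers $\I(\gamma:\beta)$ by at most $O(1)$,
so (a) follows from Theorem \ref{thr:measure}. For finitely samplable $\mu$ we
have, uniformly in $\alpha$,
\begin{equation}\label{eq:mean}
\int2^{\J(\beta|\alpha)}\,d\mu(\beta)=\sum_x\m(x|\alpha)\,\mu(x)/\q(x)\lem1 .
\end{equation}
Let the $i$th definition have $n_i$ bits and define $\gamma_i$. By \eqref{eq:mean},
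$\sum_i2^{\J(\beta|\langle\gamma_i,\ch\rangle)-n_i}$ is finite almost surely, and
Theorem \ref{thr:formula} gives (b). In the same way, for any fixed $\alpha$,
$\I(\alpha:\beta)$ is finite $\PP$-almost surely. Conversely, every $\PP$-null set
is covered by a Martin-L\"of test relative to some $\langle\gamma,\ch'\rangle$, and
Theorem \ref{thr:measure} applies. This proves (c).
\end{proof}

One might expect every sequence obeying \textbf{IP} to be computed from a 2-random
sequence $\rho$, or at least to be $K$-trivial relative to one. Either property
implies $\K(\beta_n|\rho)\lea\K(n)$. For a point mass that can be sampled given
$n$ alone, the expectation is correct: by Meyer's theorem its sequence is
computable \cite{Lov69}. For independent coins it fails.

\begin{thr}\label{thr:coins}
For every $\eta>0$ there is a product measure $\mu$ on $\IS$ with the following
properties.
\begin{enumerate}
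\item[(a)] Some randomized algorithm, given $n$, outputs each $x\in\BT^n$ with
probability at least $\mu(x)/(1+\eta)$. Hence $\mu$-almost every $\beta$ obeys
\textbf{IP}.
\item[(b)] For $\mu$-almost every $\beta$, every 2-random $\rho$ satisfies
$\sup_n(\K(\beta_n|\rho)-\K(n))=\infty$.
\end{enumerate}
\end{thr}
\begin{proof}
The idea is to keep the directions of $k$ biases of size $\delta$ undecided at a
time. This costs a sampler for one length little when $k\delta^2$ is small. It
forces a process that follows all lengths to keep many candidates when $k\delta$
is large.

Write bits as $\pm1$. Let $\beta(j)$ be the bit in position $j$, so that $\beta_n$
consists of the positions $j<n$. We may assume that $\eta$ is rational.

\emph{Modules.} Fix a large $e_0$. The stages $0,1,2,\dots$ are shared computably
among modules $e\geq e_0$. Each module receives infinitely many stages and takes
one action in each. Module $e$ has the parameters
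\[
\delta=2^{-3e},\qquad k=2^{5e+5},\qquad B=2^{9e+6},\qquad M=B^k .
\]
It watches the set $T^\rho=\{x:\K(x|\rho)\leq e+\log M\}$, which has at most $2^eM$
elements. Let $T^\rho_t$ be the part enumerated in $t$ steps. It depends only on
$\rho_t$.

The module runs one block of depth $k$. A block of depth $0$ declares the current
stage $n$ to be a \emph{mark}, and ends. A block of depth $d\geq1$ has rounds
$i=1,\dots,B$. In round $i$ it does the following.
\begin{enumerate}
\item It \emph{opens} the position $j_i$ equal to the current stage.
\item It runs a block of depth $d-1$.
\item It \emph{closes} $j_i$ with a sign $s_i=\pm1$, chosen below.
\end{enumerate}
After its last round the block forms the sets
\begin{align*}
G&=\Bigl\{\beta:\sum\nolimits_is_i\beta(j_i)\geq\delta B/2\Bigr\},\\
O_t&=\{\rho:\text{some }\beta\in G\text{ has }\beta_n\in T^\rho_t
\text{ for all marks }n\text{ of the block}\}.
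\end{align*}
It then waits, and ends at the first of its stages $t$ with $\lambda(O_t)>2^{-e}$.

Under $\mu$ the bits are independent. A position closed with sign $s$ has mean
$s\delta$, where $\delta$ belongs to the module that closed it. All other
positions have mean $0$.

\emph{Signs.} Let $a$ be the first stage of the block, and let $t$ be the stage at
which the inner block of round $i$ ended. For a mark $n$ of this round and a
string $y$ of length $a$, take the lexicographically first string of length $n$
in $T^\rho_t$ that extends $y$. Let $h_n(\rho,y)$ be its bit in position $j_i$,
or $0$ if there is no such string. Let $g_i$ be the average of $h_n$ over the
marks of the round. Use the norm $\|g\|^2=\int\sum_yg(\rho,y)^2\,d\lambda(\rho)$,
and choose $s_i$ so that $s_ig_i$ has nonpositive inner product with
$\sum_{l<i}s_lg_l$. This is a finite computation with rationals.

Let $N_n(\rho)$ be the number of strings of length $n$ in $T^\rho$. For a block
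$Z$, let $v_Z$ be the average of $\int N_n\,d\lambda$ over its marks. Since
$\|h_n\|^2\leq\int N_n\,d\lambda$, the choice of signs and convexity give
\begin{equation}\label{eq:balance}
\Bigl\|\sum_is_ig_i\Bigr\|^2\leq\sum_i\|g_i\|^2\leq Bv_Z .
\end{equation}

\emph{Every module waits forever in some block.} Suppose instead that module $e$
finishes. It then has $M$ marks. For a mark $n$, let $a_d$ and $t_d$ be the first
and last stages of the block of depth $d$ containing it, so that
\[
a_k<\dots<a_0=n=t_0<\dots<t_k .
\]
For $1\leq d\leq k$, call $n$ \emph{$d$-irregular} for $\rho$ if one of the
following holds.
\begin{itemize}
\item The set $T^\rho_{t_d}\setminus T^\rho_{t_{d-1}}$ contains a string of length $n$.
\item Two strings of length $n$ in $T^\rho$ first differ at a position in
$[a_d,a_{d-1})$.
\end{itemize}
Each alternative holds for at most $N_n(\rho)$ values of $d$. For the second, this
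is because a binary tree has fewer branching nodes than leaves.

Let $Z$ be a block of depth $d\geq1$, with first stage $a$ and last stage $t$. Let
$r_Z(\rho)$ be the fraction of its marks that are $d$-irregular. Take
$\rho\in O_t$ with witness $\beta\in G$. Suppose a mark $n$ of round $i$ is not
$d$-irregular. Then $\beta_n\in T^\rho_{t_{d-1}}$, and every string of length $n$
in $T^\rho$ that extends $\beta_a$ agrees with $\beta$ below $a_{d-1}$. Since
$j_i<a_{d-1}$, we get $h_n(\rho,\beta_a)=\beta(j_i)$. It follows that
\[
\frac{\delta B}2\leq\sum_is_i\beta(j_i)\leq\sum_is_ig_i(\rho,\beta_a)+2Br_Z(\rho)
\leq\Bigl(\sum_y\Bigl(\sum_is_ig_i(\rho,y)\Bigr)^2\Bigr)^{1/2}+2Br_Z(\rho).
\]
Integrate over $O_t$, and use the Cauchy--Schwarz inequality and
\eqref{eq:balance}. This gives
\[
2^{-e}\delta/2\leq\sqrt{v_Z/B}+2\int r_Z\,d\lambda .
\]
Now choose $d\in\{1,\dots,k\}$ uniformly, and then a block $Z$ of depth $d$
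uniformly. Since $\sum_nN_n(\rho)\leq2^eM$, the mean of $v_Z$ is at most $2^e$, and
the mean of $\int r_Z\,d\lambda$ is at most $2^{e+1}/k$. By concavity of the square
root,
\[
2^{-4e-1}\leq\sqrt{2^e/B}+2^{e+2}/k=2^{-4e-3}+2^{-4e-3},
\]
which is false.

\emph{Proof of (b).} Let $G^e$ and $O^e=\bigcup_tO_t$ belong to the block in which
module $e$ waits forever. Then $\lambda(O^e)\leq2^{-e}$, and $\ch$ finds this block
from $e$. So a 2-random $\rho$ lies in only finitely many $O^e$. All the positions
$j_i$ of this block are closed, so Chebyshev's inequality gives
$\mu(G^e)\geq1-4/(\delta^2B)\geq1-2^{-e}$. Hence almost every $\beta$ lies in $G^e$
for all large $e$.

Take such a $\beta$, and suppose $\K(\beta_n|\rho)\lea\K(n)$. A mark $n$ of module
$e$ is determined by $e$ and an index at most $M$, so $\K(n)\lea\log M+2\log e$.
For large $e$, every mark of the module therefore has $\beta_n\in T^\rho$, and so
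$\rho\in O^e$. Thus $\rho$ is not 2-random.

\emph{Proof of (a).} Let $\mu_t$ be the product measure given by the positions
closed before stage $t$. Fix $n$. No position below $n$ is opened from stage $n$
on, and at the start of that stage each module has at most its $k$ positions
open. For $|x|=n$ and $t\geq n$, the ratio $X_t(x)=\mu_t(x)/\mu_n(x)$ is a product
of factors $1+s\delta x(j)$, one for each of these open positions that is closed
before $t$.

Under $\mu_n$ these bits are independent and fair, so $X_t$ is a martingale with
mean $1$. The sum of $k\delta^2=2^{5-e}$ over all modules is $2^{6-e_0}$, so the
variance of $X_t$ is at most $\exp(2^{6-e_0})-1$. For large $e_0$, Doob's $L^2$
inequality gives
\[
\sum_{|x|=n}\,\sup_{t\geq n}\mu_t(x)\leq1+2\sqrt{\exp(2^{6-e_0})-1}\leq1+\eta .
\]
So $\sup_{t\geq n}\mu_t(x)/(1+\eta)$ is a semimeasure on strings of length $n$,
lower semicomputable uniformly in $n$. It is therefore the output distribution of
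a randomized algorithm, and it is at least $\mu(x)/(1+\eta)$. Finally,
$\mu(x)\lem\m(x|n)\lem\q(x)$, so Corollary \ref{cor}(b) applies.
\end{proof}

We now return to anomalies. Let $p$ be a computable probability on $\N$ with
$p(a)>0$ for all $a$. Let $\tau\in\N^\N$ take infinitely many values, let
$\tau(n)$ be the set of its first $2^n$ distinct values, and let
$\langle\tau\rangle\in\IS$ encode $\tau$. Theorem 1 of \cite{Eps23} gives
\begin{equation}\label{eq:epstein}
\I(\langle\tau\rangle:\ch)<\infty\quad\Longrightarrow\quad
\max_{a\in\tau(n)}\log\frac{\m(a)}{p(a)}\geq n-O(\log n).
\end{equation}
The score in \eqref{eq:epstein} cannot be computed. A \emph{computable test} for
$p$ is a computable function $t:\N\to[0,\infty)$ with $\sum_ap(a)t(a)\leq1$.

\begin{thr}\label{thr:anomaly}\leavevmode
\begin{enumerate}
\item[(a)] For $p$ and $\tau$ as above, if $\I(\langle\tau\rangle:\ch')<\infty$, then
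some computable test $t$ for $p$ satisfies
$\max_{a\in\tau(n)}\log t(a)\geq n-O(\log n)$ for infinitely many $n$.
\item[(b)] There are such $p$ and $\tau$, with $\I(\langle\tau\rangle:\ch)<\infty$, for
which every computable test $t$ satisfies
$\max_{a\in\tau(n)}\log t(a)\leq3\log n+O(1)$ for all $n\geq1$.
\end{enumerate}
\end{thr}
\begin{proof}
We use Martin's theorem \cite{Mar66}: the jump $\beta'$ computes $\ch'$ if and only
if $\beta$ computes a function that eventually dominates every computable
function.

(a) Let $\beta=\langle\tau\rangle$. By Theorem \ref{thr:formula}, $\J(\beta|\ch')$
and $\J(\beta|\ch)$ are finite. By Lemma \ref{lmm:boxes}, $\Omega$ is random
relative to $\beta$. As in \cite{NST05}, it follows that
$\langle\beta,\ch\rangle$ computes $\beta'$. Indeed, if the $e$th program with
oracle $\beta$ halts in $s$ steps, form the interval
$(\Omega_s,\Omega_s+2^{-e})$. Only finitely many of these intervals contain
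$\Omega$, so for almost all $e$ the oracle $\ch$ computes a bound on $s$.

Let $\q^\ch(x)=\m(x|\ch)/\m(|x|\,|\,\ch)$. The function $\m(|x|\,|\,\ch)\,\q(x)$ is
summable and lower semicomputable relative to $\ch$, so $\q\lem\q^\ch$. Hence
$\sum_n\m(\beta_n|\ch')/\q^\ch(\beta_n)<\infty$. By Lemma \ref{lmm:boxes}
relativized to $\ch$, the halting probability $\Omega^\ch$ is random relative to
$\langle\beta,\ch\rangle$. But $\ch'$ computes $\Omega^\ch$. So
$\langle\beta,\ch\rangle$ does not compute $\ch'$, and neither does $\beta'$.

By \eqref{eq:epstein} there is an integer $c$ such that, for all large $n$, some
$a\in\tau(n)$ has $\m(a)>p(a)2^n/n^c$. Let $\m_s$ be the approximation of $\m$ from
below at stage $s$. Searching with oracle $\beta$, find for each large $n$ a stage
$f(n)$ at which the inequality holds for $\m_{f(n)}$. By Martin's theorem, some
computable $g$ has $g(n)\geq f(n)$ for infinitely many $n$. Put
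\[
t(a)=\frac1{p(a)}\sum_{n\geq1}\frac{\m_{g(n)}(a)}{n(n+1)} .
\]
The series converges at a computable rate, so $t$ is a computable test. For large
$n$ with $g(n)\geq f(n)$, some $a\in\tau(n)$ has $t(a)\geq2^n/(n^{c+1}(n+1))$.

(b) Divide $\N$ into consecutive intervals $D_1,D_2,\dots$ with $|D_n|=2^{n+1}$. Let
$p$ spread the mass $1/(n(n+1))$ uniformly over $D_n$. The sequence
$\rho=\Omega^\ch$ is 2-random, and $\langle\rho,\ch\rangle$ computes $\ch'$. So
$\rho$ computes a function $f$ that eventually dominates every computable
function.

Let $\varphi_1,\varphi_2,\dots$ list the partial computable functions from $\N$ to
$\N$. Let $\Phi_n$ be the sum of those $\varphi_e$ with $e\leq n$ that halt on all
of $D_n$ within $f(n)$ steps and satisfy $\sum_{a\in D_n}p(a)\varphi_e(a)\leq3$.
The average of $\Phi_n$ on $D_n$ is at most $3n^2(n+1)$. So at least $2^n$
elements of $D_n$ have $\Phi_n(a)\leq6n^2(n+1)$. For $n=1,2,\dots$ in turn, let
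$\tau$ list the first $2^n$ of them. Then $\tau(n)\subseteq D_1\cup\dots\cup D_n$.

Every computable test $t$ satisfies $t\leq\varphi_e\leq t+2$ for some total
$\varphi_e$. This $\varphi_e$ is a summand of $\Phi_n$ for all large $n$, which
gives the stated bound. Finally, $\q(x)\gem2^{-|x|}$ gives
$\J(\rho|\ch)\lea\dd(\rho|\lambda,\ch)<\infty$. Since $\rho$ computes $\tau$,
Theorem \ref{thr:formula} yields
$\I(\langle\tau\rangle:\ch)\lea\I(\rho:\ch)<\infty$.
\end{proof}

The sequence $\ch'$ has a short definition. So part (a) applies to every
sequence of observations with infinitely many values that obeys \textbf{IP}.

\section{Discussion}
With the 1974 definition of information, \textbf{IP} says that physical sequences
are typical for a source that can be sampled one length at a time. Any
probability-one law of $\PP$ whose exceptions are covered by a definable test is
a consequence of the postulate. By Corollary \ref{cor}(b), the postulate excludes
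no set of positive $\PP$-measure.

The constants in Theorems \ref{thr:formula} and \ref{thr:measure} depend on
$\beta$, so the equivalence does not preserve the numerical value of a physical
address. The test in Theorem \ref{thr:anomaly}(a) depends on $\tau$, and no bound
on its running time is proved. Two questions remain open. The first is whether
the sum in $\J(\beta|\ch)$ can be replaced by a supremum without changing when it
is finite. The second is whether every sequence having finite information with
$\ch$ is random, relative to $\ch$, for some finitely samplable measure.

\end{document}
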